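# DUAL OPTIMIZATION FOR SINGULAR MINIMAX ESTIMATION: A SHARP ACCURACY CONDITION AND COMPLEXITY UNIFORM IN THE REGULARIZATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear minimax estimation of an $m$-vector from $n$ observations is studied for a convex compact set of possibly degenerate second moments. Pankov and Siemenikhin proved convergence to the normal minimax estimator when the dual problem with Tikhonov parameter $\varepsilon$ is solved with error $o(\varepsilon^3)$. The exact condition is shown to be $o(\varepsilon)$ in every model where a minimax estimator exists and the unregularized minimum-norm dual method fails. An algorithm is given that solves the regularized primal and dual problems to relative accuracy $\eta\in(0,1]$. It uses $O(n/\eta+n\ln\ln(n+2))$ exact linear maximizations over the uncertainty set and at most as many linear-optimal estimators. The constant does not depend on $\varepsilon$, $m$, or the model. If $N\ge n$ and $15N\ln 6N\le mn$, no method restricted to $N$ such maximizations, even a randomized one, has worst-case relative error of smaller order than $n/N$.

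**Keywords:** minimax estimation, singular models, duality, Tikhonov regularization, conditional gradient method, oracle complexity, Kalman filters.

## 1. INTRODUCTION

This paper concerns the computation of mean-square minimax estimates in linear models with both random and deterministic uncertain parameters. The dual method first finds the least favorable moments and then uses the estimator that is optimal for them (Verdú and Poor, 1984). If the second-moment matrix of the observations can be singular, this estimator need not be minimax.

Pankov and Siemenikhin (2002, 2005, 2007) removed this difficulty by Tikhonov regularization. Their 2005 paper is the starting point here and is cited as [PS]. Its Theorems 4 and 5 give convergence to the normal (minimum-norm) minimax estimator if the dual error is $o(\varepsilon^3)$, where $\varepsilon\downarrow0$ is the regularization parameter. The dual problem is solved there by the method of Frank and Wolfe (1956), with no bound on the number of iterations.

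The closest known bounds are of three kinds:

a) Bounds based on smoothness of the dual functional (Jaggi, 2013; Shafieezadeh-Abadeh *et al.*, 2018; Nylöf *et al.*, 2026). Their constants deteriorate near singularity. For instance, Theorem 3.3 of the second paper contains the inverse cube of the smallest nominal covariance eigenvalue.

b) Bounds obtained from online learning (Hazan, 2006). They depend on the size of the gradients, and either on strong convexity or on the dimension and diameter of the primal domain.

c) Scale-free bounds. These are known for the log-determinant and other logarithmically homogeneous barriers (Khachiyan, 1996; Zhao and Freund, 2023). For related criteria with possibly singular optima, the bounds of Richtárik (2009) and of Ahipaşaoğlu and Todd (2013) assume that the iterates behave suitably.

Faster methods may exist when the uncertainty set is given explicitly, e.g., by linear matrix inequalities. Here, as in the algorithm of [PS], it is accessed only by linear maximization.

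The main result, Theorem 2, is an unconditional iteration bound that is uniform over all models and all $\varepsilon>0$. Theorem 3 shows that its leading term is optimal when $m$ is large enough. Theorem 1 determines the dual accuracy that regularization requires. Consequently, $N\gg\varepsilon^{-1}$ iterations give convergence to the normal minimax estimator whenever it exists. For comparison, a dual error bound of the usual form $C/(\varepsilon N)$, combined with Theorem 5 of [PS], calls for $N\gg\varepsilon^{-4}$. Proofs are collected in the Appendix.

## 2. OBSERVATION MODEL AND MINIMAX PROBLEM

Symmetric matrices are compared in the semidefinite order, and $A>O$ means that $A$ is positive definite. Write $\langle F,Z\rangle=\mathrm{tr}[FZ^\top]$, $\|F\|_2^2=\langle F,F\rangle$, and $\|F\|_S^2=\mathrm{tr}[FSF^\top]$. The spectral norm is $\|\cdot\|$.

A vector $x\in\mathbb R^m$ is estimated by $Fy$, $y\in\mathbb R^n$, in the model
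$$x=\Phi_0\rho_0+\Phi\rho_1,\qquad y=\Psi_0\rho_0+\Psi\rho_1. \tag{1}$$
Nothing is known about $\rho_0$. The mean of $\rho_1$ lies in a centrally symmetric compact set $\mathcal M$, and its covariance lies in a compact set $\mathcal R$.

As shown in Section 3 of [PS], the worst-case mean-square error is infinite unless $F\Psi_0=\Phi_0$. When this equality holds, the error is the maximum of
$$J(F,K)=\mathrm{tr}\big[(F\Psi-\Phi)K(F\Psi-\Phi)^\top\big]$$
over $\mathcal K=\mathrm{co}\{\mu\mu^\top+R:\ \mu\in\mathcal M,\ R\in\mathcal R\}$. Let $\mathcal F_0$ be the set of admissible estimators satisfying $F\Psi_0=\Phi_0$.

Two assumptions are made throughout:

a) $\mathcal K$ is a nonempty convex compact set of positive semidefinite matrices;

b) $\mathcal F_0\subseteq\mathbb R^{m\times n}$ is nonempty, closed, and convex.

For $\varepsilon\ge0$ put $J^\varepsilon(F,K)=J(F,K)+\varepsilon\|F\|_2^2$ and
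$$\overline J^\varepsilon(F)=\max_{K\in\mathcal K}J^\varepsilon(F,K),\qquad \underline J^\varepsilon(K)=\inf_{F\in\mathcal F_0}J^\varepsilon(F,K).$$
The superscript is dropped when $\varepsilon=0$. The function $J^\varepsilon$ is continuous, convex in $F$, and affine in $K$, and $\mathcal K$ is compact. Hence the minimax theorem (Sion, 1958) gives
$$\hat J^\varepsilon:=\inf_{F\in\mathcal F_0}\overline J^\varepsilon(F)=\max_{K\in\mathcal K}\underline J^\varepsilon(K). \tag{2}$$

**Definition 1.** The minimizers of $\overline J$ on $\mathcal F_0$ are the *minimax* estimators, and their set is $\widehat{\mathcal F}$. If it is nonempty, its element $\hat F^{(o)}$ of least Euclidean norm is called *normal*. A maximizer of $\underline J$ on $\mathcal K$ is called *least favorable*.

For $\varepsilon>0$, the function $\overline J^\varepsilon$ has a unique minimizer $\hat F^\varepsilon$ on $\mathcal F_0$. Put
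$$K_y=\Psi K\Psi^\top,\qquad S(K)=K_y+\varepsilon I.$$
If $S(K)>O$, then $J^\varepsilon(\cdot,K)$ has a unique minimizer on $\mathcal F_0$, the *linear-optimal estimator* $F^\varepsilon(K)$. The model is *singular* if $K_y$ is singular for some $K\in\mathcal K$.

## 3. ACCURACY REQUIRED OF THE DUAL SOLUTION

The next definition describes the models in which the unregularized method fails even when ties are resolved by least norm.

**Definition 2.** A model with $\widehat{\mathcal F}\ne\varnothing$ is *essentially singular* if, for some least favorable $\hat K$, the element of least norm in $\arg\min_{F\in\mathcal F_0}J(F,\hat K)$ is not minimax.

For example, let $(x,y)$ be one of the nonrandom pairs $\pm(1,0)$, $\pm(2,1)$, and let $\mathcal F_0=\mathbb R$. Then $\overline J(F)=\max\{1,(F-2)^2\}$ and $\widehat{\mathcal F}=[1,3]$. The pair $(1,0)$ gives a least favorable matrix, and it leads to $F=0$.

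**Theorem 1.** Let $\varepsilon_\nu>0$, $\varepsilon_\nu\to0$, and $\delta_\nu\ge0$. Consider $F_\nu=F^{\varepsilon_\nu}(K_\nu)$, where
$$K_\nu\in\mathcal K,\qquad \hat J^{\varepsilon_\nu}-\underline J^{\varepsilon_\nu}(K_\nu)\le\delta_\nu. \tag{3}$$

1) One has $\|F_\nu-\hat F^{\varepsilon_\nu}\|_2^2\le\delta_\nu/\varepsilon_\nu$. If $\delta_\nu/\varepsilon_\nu\to0$, then $\overline J(F_\nu)\to\hat J$. If in addition $\widehat{\mathcal F}\ne\varnothing$, then $F_\nu\to\hat F^{(o)}$.

2) If the model is essentially singular and $\delta_\nu/\varepsilon_\nu\not\to0$, then for some sequence satisfying (3) the estimators $F_\nu$ have a limit point outside $\widehat{\mathcal F}$.

The first assertion contains the convergence statements of Theorems 4 and 5 of [PS], without their assumption that some $K_y$ is nonsingular. It rests on the standard inequality behind Theorem 2 of [PS], and no novelty is claimed for that argument. The second assertion shows that $\delta_\nu=o(\varepsilon_\nu)$ is the exact condition in each individual essentially singular model.

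## 4. ITERATIVE ESTIMATION FOR SINGULAR MODELS

By a *linear problem* is meant the maximization of $\mathrm{tr}[WB]$ over $B\in\mathcal K$ for a given symmetric $W$. Linear problems and linear-optimal estimation problems are assumed to be solved exactly. Only matrices $W\ge O$ occur in this section.

Fix $\varepsilon\ge0$ and suppose that
$$S(K)>O\quad\text{for at least one }K\in\mathcal K. \tag{4}$$
This holds automatically for $\varepsilon>0$. For $\varepsilon=0$ it is the assumption of Theorems 4 and 5 of [PS].

Define the effective number of observations
$$d=\sup\big\{\mathrm{tr}[S(K)^{-1}K_y]:\ K\in\mathcal K,\ S(K)>O\big\},$$
and let $D\ge d+1$ be an integer. The choice $D=n+1$ is always valid. For $\varepsilon>0$ one also has $d\le\max_{\mathcal K}\mathrm{tr}[K_y]/\varepsilon$.

**Algorithm 1.** Let $\eta\in(0,1]$ be given, and write $\bar B_j=(B_1+\dots+B_j)/j$.

1) For $j=1,\dots,n$, choose a nonzero $p_j\in\mathbb R^n$ orthogonal to $S(B_i)p_i$ for all $i<j$. Find $B_j\in\arg\max_{B\in\mathcal K}p_j^\top B_yp_j$.

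2) For $j=n,\dots,2n-1$, find
$$B_{j+1}\in\arg\max_{B\in\mathcal K}J\big(F^\varepsilon(\bar B_j),B\big). \tag{5}$$
Put $K=\bar B_{2n}$ and $\beta=1$. If $\underline J^\varepsilon(K)=0$, go to step 6.

3) Put $\gamma=\beta/(6D)$, $\tau=\gamma/(1-\gamma)$, and
$$u(B)=\frac{J^\varepsilon(F^\varepsilon(K),B)}{\underline J^\varepsilon(K)},\qquad v(B)=\mathrm{tr}[S(K)^{-1}B_y].$$
Find a maximizer $\widetilde K$ of $u+\tau v$ on $\mathcal K$, and denote the maximum by $G$.

4) If $G>1+\beta$, replace $K$ by $(1-\gamma)K+\gamma\widetilde K$ and go to step 3.

5) If $\beta>\eta$, halve $\beta$ and go to step 3.

6) Return $K$ and $F=F^\varepsilon(K)$.

The main result is the following.

**Theorem 2.** Under condition (4), the following assertions hold.

1) Algorithm 1 is well defined. It stops after at most
$$N(\eta)=6n+20D\ln(2\ln 2n)+\frac{124D}{\eta} \tag{6}$$
linear problems, and it computes at most as many linear-optimal estimators.

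2) Its output satisfies
$$\underline J^\varepsilon(K)\le\hat J^\varepsilon\le\overline J^\varepsilon(F)\le(1+\eta)\,\underline J^\varepsilon(K). \tag{7}$$

3) If $\varepsilon>0$, then $\varepsilon\|F-\hat F^\varepsilon\|_2^2\le\eta\hat J^\varepsilon$.

With $D=n+1$, bound (6) depends only on $n$ and $\eta$. In particular, it does not grow as $\varepsilon\downarrow0$. Under the assumption of [PS] one may even take $\varepsilon=0$. Thus a linear-optimal estimator for a feasible $K$, with guaranteed error at most $(1+\eta)\hat J$, is found without any Tikhonov term.

Taking $\eta=248D/N$ in Theorem 2 and applying Theorem 1 gives a quantitative form of Theorem 5 of [PS].

**Corollary 1.** Let $\varepsilon>0$, $D=n+1$, and $N\ge2N(1)$. With at most $N$ linear problems, Algorithm 1 finds $F$ such that
$$\overline J^\varepsilon(F)\le\Big(1+\frac{248(n+1)}{N}\Big)\hat J^\varepsilon,\qquad \|F-\hat F^\varepsilon\|_2^2\le\frac{248(n+1)}{\varepsilon N}\,\hat J^\varepsilon. \tag{8}$$
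If $\widehat{\mathcal F}\ne\varnothing$, these estimators converge to $\hat F^{(o)}$ whenever $\varepsilon\to0$ and $\varepsilon N\to\infty$.

The term $\tau v$ favors matrices that are large where the current $K_y$ is nearly degenerate. Progress is measured by $\ln\underline J^\varepsilon+2\gamma\ln\det S$, in which the determinant has about twice the weight it receives in step 3. With this choice, the loss due to ill-conditioning in the first summand is cancelled by the gain in the second; see (17).

Several ingredients are borrowed. Step 1 adapts the initialization of Betke and Henk (1993) and Kumar and Yıldırım (2005). The division into stages follows the analysis of Khachiyan (1996). A variance term such as $v$ is added to a selection rule by Pronzato (2000). Determinant potentials are standard in online regression (Azoury and Warmuth, 2001; Vovk, 2001).

The matrix $W$ in step 3 may have higher rank than the one in (5), which is the form used in [PS]. For some sets $\mathcal K$ this makes step 3 harder. If only problems of the form (5) are available, the online regression argument alone gives a bound with an extra logarithm.

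**Proposition 1.** Let $\varepsilon>0$ and $L=\max_{\mathcal K}\|K_y\|$. Take any $B_1\in\mathcal K$ and apply (5) for $j=1,\dots,N$. Then
$$\min_{j\le N}\overline J^\varepsilon\big(F^\varepsilon(\bar B_j)\big)\le\frac{N+1}{N}\Big[(N+1)\Big(1+\frac L\varepsilon\Big)\Big]^{n/N}\underline J^\varepsilon(\bar B_{N+1}).$$

## 5. OPTIMALITY OF THE CONVERGENCE RATE

**Definition 3.** An *$N$-step method* knows $\varepsilon$, $\mathcal F_0$, and the matrices in (1). It learns about $\mathcal K$ only by posing $N$ linear problems, chosen adaptively, and receiving one maximizer of each. It has no control over which maximizer it receives. It may use randomization and arbitrary further computation, and it returns some $F\in\mathcal F_0$.

**Theorem 3.** Let $\varepsilon\ge0$, $N\ge n$, and $15N\ln6N\le mn$. For every $N$-step method there is a model satisfying (4), with $\mathcal F_0=\mathbb R^{m\times n}$ and $\hat J^\varepsilon\in[1/2,1]$, for which, with probability at least $1-2^{-N}$,
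$$\overline J^\varepsilon(F)\ge\Big(1+\frac{n}{36N}\Big)\hat J^\varepsilon$$
and, if $\varepsilon>0$,
$$\|F-\hat F^\varepsilon\|_2^2\ge\frac{n}{72\,\varepsilon N}\,\hat J^\varepsilon.$$

Hence both estimates in (8) are optimal in the worst case, up to absolute constants, in the range $N\ge2N(1)$, $15N\ln6N\le mn$. The term of order $n\ln\ln n$ in (6) is not claimed to be necessary.

Some upper restriction on $N$ is unavoidable, since cutting-plane methods converge geometrically at a rate depending on $mn$. Algorithm 1 supplies a starting region that makes their count independent of conditioning as well.

**Corollary 2.** Under (4), for $\eta\in(0,1]$, an estimator $F\in\mathcal F_0$ with $\overline J^\varepsilon(F)\le(1+\eta)\hat J^\varepsilon$ can be found with at most $N(1)+\lceil3mn\ln(26D/\eta)\rceil$ linear problems.

This corollary uses the center-of-gravity method, whose arithmetic cost is not counted. For $\eta<1/36$ and $m\ge15\ln6n$, it follows from Theorems 2 and 3 and Corollary 2 that the worst-case number of linear problems needed is $n\min\{1/\eta,m\}$, up to logarithmic factors and uniformly in $\varepsilon$.

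## 6. MINIMAX FILTERING

Consider the system from Section 6 of [PS],
$$\theta_t=a_t\theta_{t-1}+b_t\xi_t,\qquad x_t=\varphi_t\theta_t,\qquad y_t=C_t\theta_t+E_t\xi_t\in\mathbb R^l,\qquad t=1,\dots,T.$$
The vectors $\theta_0,\xi_1,\dots,\xi_T$ are centered and uncorrelated. Their covariances range over convex compact sets, and the noise covariance may be either constant or time-varying. The criterion is the sum of the mean-square errors over $t$.

This is model (1) with $n=lT$. The set $\mathcal F_0$ consists of the block lower triangular matrices, and $\mathcal K$ consists of the feasible block diagonal covariances. The estimator $F^\varepsilon(K)$ is the Kalman filter designed for $K$ with an additional white observation noise of covariance $\varepsilon I$. Theorems 1 and 2 therefore give the following.

**Corollary 3.** Let $\eta\in(0,1]$. Suppose that $\varepsilon>0$, or that $\varepsilon=0$ and some feasible covariance of $\mathrm{col}[y_1,\dots,y_T]$ is nonsingular.

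1) Algorithm 1 with $D=lT+1$ returns a Kalman filter with guaranteed error at most $(1+\eta)\hat J^\varepsilon$ after $O\big(lT(1/\eta+\ln\ln(lT+2))\big)$ linear problems and Kalman filter designs.

2) If a minimax filter exists, these filters converge to the normal one as $\varepsilon\downarrow0$ and $\eta/\varepsilon\to0$.

The constant is absolute. No stability, observability, or lower bound on the noise is required.

## APPENDIX. PROOFS

### A.1 Basic inequalities

The number $\sqrt{J^\varepsilon(F,B)}$ is the Euclidean norm of the matrix $[(F\Psi-\Phi)B^{1/2},\ \sqrt\varepsilon F]$. Therefore
$$\Big|\sqrt{J^\varepsilon(F,B)}-\sqrt{J^\varepsilon(F',B)}\Big|\le\|F-F'\|_{S(B)}. \tag{9}$$
For fixed $\varepsilon$, abbreviate $V=\underline J^\varepsilon$ and $\ell(K)=\ln\det S(K)$.

**Lemma 1.** Let $K,B\in\mathcal K$, $S(K)>O$, and $\tau>0$. Put $K^+=(K+\tau B)/(1+\tau)$ and $v=\mathrm{tr}[S(K)^{-1}B_y]$.

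1) For every $F\in\mathcal F_0$,
$$J^\varepsilon(F,K)\ge V(K)+\|F-F^\varepsilon(K)\|_{S(K)}^2. \tag{10}$$

2) If $S(B)\le\lambda S(K)$, then
$$(1+\tau)V(K^+)\ge V(K)+\frac{\tau J^\varepsilon(F^\varepsilon(K),B)}{1+\tau\lambda}. \tag{11}$$

3) One has
$$\ell(K^+)\ge\ell(K)+\ln(1+\tau v)-\tau d. \tag{12}$$

4) If $S(B)>O$ and $0<t\le1$, then
$$\ell(B)\le\ell(K)+tv+d\ln(1/t). \tag{13}$$

*Proof.* 1) Expand the quadratic $J^\varepsilon(\cdot,K)$ at $F^\varepsilon(K)$. By optimality, the linear term is nonnegative on the convex set $\mathcal F_0$.

2) For $F\in\mathcal F_0$ put $a=\|F-F^\varepsilon(K)\|_{S(K)}$ and $b=\sqrt{J^\varepsilon(F,B)}$. By (9) and the Cauchy–Schwarz inequality,
$$\tau J^\varepsilon(F^\varepsilon(K),B)\le\tau(b+\sqrt\lambda\,a)^2\le(1+\tau\lambda)(\tau b^2+a^2).$$
By (10), $(1+\tau)J^\varepsilon(F,K^+)\ge V(K)+a^2+\tau b^2$. Combine the two inequalities and minimize over $F$.

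3) For $X\ge O$ one has $\ln(1+\mathrm{tr}X)\le\ln\det(I+X)\le\mathrm{tr}X$. Since $S(K)+\tau B_y=S(K^+)+\tau K^+_y$, it follows that
$$\ell(K)+\ln(1+\tau v)\le\ln\det\big(S(K)+\tau B_y\big)\le\ell(K^+)+\tau d.$$

4) Let $\sigma_i$ be the eigenvalues of $B_y$. Then
$$\ell(B)-\ln\det(tB_y+\varepsilon I)=\int_t^1\sum_i\frac{s\sigma_i}{s\sigma_i+\varepsilon}\,\frac{ds}{s}\le d\ln(1/t),$$
because the sum is nondecreasing in $s$ and is at most $d$ at $s=1$. Also,
$$\ln\det(tB_y+\varepsilon I)\le\ln\det\big(S(K)+tB_y\big)\le\ell(K)+tv.\qquad\square$$

### A.2 Proof of Theorem 1

1) Apply (10) with $F=\hat F^{\varepsilon_\nu}$ and $K=K_\nu$. The left side is at most $\hat J^{\varepsilon_\nu}$, and $S(K_\nu)\ge\varepsilon_\nu I$. This gives the distance bound.

For every $F\in\mathcal F_0$,
$$\hat J\le\overline J(\hat F^\varepsilon)\le\hat J^\varepsilon\le\overline J(F)+\varepsilon\|F\|_2^2.$$
Hence $\overline J(\hat F^\varepsilon)\to\hat J$ as $\varepsilon\downarrow0$. By (9), $\sqrt{\overline J}$ is globally Lipschitz. Thus $\delta_\nu/\varepsilon_\nu\to0$ implies $\overline J(F_\nu)\to\hat J$.

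Now let $\widehat{\mathcal F}\ne\varnothing$ and put $r=\|\hat F^{(o)}\|_2^2$. Then
$$\hat J+\varepsilon\|\hat F^\varepsilon\|_2^2\le\hat J^\varepsilon\le\hat J+\varepsilon r.$$
So $\hat F^\varepsilon$ is bounded, and each of its limit points is minimax with squared norm at most $r$. Therefore
$$\hat F^\varepsilon\to\hat F^{(o)},\qquad(\hat J^\varepsilon-\hat J)/\varepsilon\to r. \tag{14}$$
Together with the distance bound, this proves the first assertion.

2) Take $\hat K$ as in Definition 2 and put $\mathcal G=\{F\in\mathcal F_0:J(F,\hat K)=\hat J\}$. This is the set of minimizers of $J(\cdot,\hat K)$. It is closed and convex, and it contains $\widehat{\mathcal F}$. Its unique element of least norm is not minimax, so $r_0:=\min_{\mathcal G}\|F\|_2^2<r$.

Choose $c\in(0,r-r_0)$ such that $\delta_\nu>2c\varepsilon_\nu$ for infinitely many $\nu$. By (14), there is $\alpha>0$ with $(\hat J^\alpha-\hat J)/\alpha>r-c$. Let $K'$ maximize $\underline J^\alpha$ on $\mathcal K$. For $0\le t\le1/\alpha$ define
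$$H_t(F)=\|F\|_2^2+t\big(J(F,K')-\hat J\big),\qquad\phi(t)=\min_{F\in\mathcal G}H_t(F).$$
The minimizer is unique. Since $H_t(\hat F^{(o)})\le r$, its squared norm is at most $r+\hat J/\alpha$. The minimum may thus be taken over a fixed compact set, so $\phi$ is continuous. Moreover,
$$\phi(0)=r_0<r-c<(\hat J^\alpha-\hat J)/\alpha\le\phi(1/\alpha).$$

Fix $t\in(0,1/\alpha)$ with $\phi(t)=r-c$, and let $F_*$ be the corresponding minimizer. If $J(F_*,K')\le\hat J$, then $\phi(1/\alpha)\le H_{1/\alpha}(F_*)\le H_t(F_*)=r-c$, a contradiction. Hence $F_*\notin\widehat{\mathcal F}$.

For $0<\varepsilon<1/t$ put $K(\varepsilon)=(1-t\varepsilon)\hat K+t\varepsilon K'\in\mathcal K$. Then
$$\frac{J^\varepsilon(F,K(\varepsilon))-\hat J}{\varepsilon}=H_t(F)+\Big(\frac1\varepsilon-t\Big)\big(J(F,\hat K)-\hat J\big).$$
The last term is nonnegative on $\mathcal F_0$ and vanishes at $F_*$. Hence the minimum of this expression over $\mathcal F_0$ is at most $\phi(t)$.

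Since $H_t(F)\ge\|F\|_2^2-t\hat J$, the minimizers $F^\varepsilon(K(\varepsilon))$ are bounded and satisfy $J(\cdot,\hat K)-\hat J=O(\varepsilon)$. Each of their limit points lies in $\mathcal G$ and has $H_t\le\phi(t)$, so it equals $F_*$. Thus $F^\varepsilon(K(\varepsilon))\to F_*$, and the minima tend to $\phi(t)$. By (14),
$$\big(\hat J^\varepsilon-\underline J^\varepsilon(K(\varepsilon))\big)/\varepsilon\to r-\phi(t)=c.$$

Take $K_\nu=K(\varepsilon_\nu)$ for all sufficiently large $\nu$ with $\delta_\nu>2c\varepsilon_\nu$. For the other $\nu$, take an exact maximizer of $\underline J^{\varepsilon_\nu}$. Then (3) holds, and $F_*$ is a limit point of $F_\nu$. $\square$

### A.3 The initial matrix

Put $A_j=jS(\bar B_j)=\sum_{i\le j}S(B_i)$. Suppose that $A_j>O$ and that $B_{j+1}$ is chosen by (5). Let $\kappa_j=\det A_{j+1}/\det A_j$.

The eigenvalues of $A_j^{-1}A_{j+1}$ are at least one and have product $\kappa_j$. Hence $S(B_{j+1})\le(\kappa_j-1)A_j$. Inequality (11) with $\tau=1/j$ and $\lambda=j(\kappa_j-1)$ gives
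$$(j+1)V(\bar B_{j+1})\ge jV(\bar B_j)+\overline J^\varepsilon\big(F^\varepsilon(\bar B_j)\big)/\kappa_j. \tag{15}$$

*Proof of Proposition 1.* Sum (15) over $j=1,\dots,N$. By the inequality between the arithmetic and geometric means,
$$\sum_{j=1}^N\kappa_j^{-1}\ge N\big(\det A_1/\det A_{N+1}\big)^{1/N}.$$
It remains to use $A_1\ge\varepsilon I$ and $A_{N+1}\le(N+1)(L+\varepsilon)I$. $\square$

**Lemma 2.** Under (4), steps 1 and 2 of Algorithm 1 are well defined, and $K^0=\bar B_{2n}$ has the following properties:

1) $S(K^0)>O$, and $\ell(B)\le\ell(K^0)+n\ln2n$ for all $B\in\mathcal K$;

2) $\overline J^\varepsilon(F')\le4n^2V(K^0)$ for some $F'\in\mathcal F_0$.

*Proof.* Put $r_j=(p_j^\top S(B_j)p_j)^{1/2}$. By (4) and the choice of $B_j$,
$$r_j^2=\max_{B\in\mathcal K}p_j^\top S(B)p_j>0.$$
Let $z_j=S(B_j)p_j/r_j$. The Cauchy–Schwarz inequality gives $z_jz_j^\top\le S(B_j)$.

Let $P$ and $Z$ have columns $p_j$ and $z_j$. The matrix $P^\top Z$ is triangular with diagonal $r_1,\dots,r_n$. Thus $P$ and $Z$ are nonsingular, and $A_n\ge ZZ^\top>O$. This makes step 2 well defined.

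By Hadamard's inequality, every $B\in\mathcal K$ satisfies
$$\det(P^\top S(B)P)\le\prod_jr_j^2=\det(P^\top ZZ^\top P)\le\det(P^\top A_nP).$$
So $\det S(B)\le\det A_n$. Applying this also to $K^0$ gives
$$\det S(B)\le\det A_n\le\det A_{2n}=(2n)^n\det S(K^0)\le(2n)^n\det A_n.$$
This proves the first property.

It also shows that $\kappa_j\le2n$ for some $j\in\{n,\dots,2n-1\}$. Sum (15) over this range and retain only that term. The result is $2nV(K^0)\ge\overline J^\varepsilon(F^\varepsilon(\bar B_j))/(2n)$, which is the second property. $\square$

### A.4 Proof of Theorem 2

Suppose first that $V(K^0)=0$. The estimator $F'$ of Lemma 2 then has $\overline J^\varepsilon(F')=0$. By uniqueness it equals $F^\varepsilon(K^0)$, and all assertions follow.

Now let $V(K^0)>0$. An update $K\to K^+$ in step 4 satisfies $S(K^+)\ge(1-\gamma)S(K)$ and $V(K^+)\ge(1-\gamma)V(K)$. Hence step 3 is always defined.

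Call the iterations with a common value of $\beta$ a *stage*. Within a stage put
$$\Pi(K)=\ln V(K)+2\gamma\ell(K),\qquad h(K)=\sup_{\mathcal K}\Pi-\Pi(K)\ge0,$$
with $\ln0=-\infty$. Since $V(B)\le u(B)V(K)$, inequality (13) gives
$$\Pi(B)-\Pi(K)\le\ln u(B)+2\gamma t\,v(B)+2\gamma d\ln(1/t) \tag{16}$$
for $0<t\le1$ and every $B\in\mathcal K$ with $\Pi(B)>-\infty$.

*Gain of one update.* Write $u=u(\widetilde K)$ and $w=\tau v(\widetilde K)$, so that $G=u+w$. Put
$$b=(1+\tau)(1+w),\qquad g=\ln\frac{1+G}{2}.$$
Note that $K^+=(K+\tau\widetilde K)/(1+\tau)$.

Since $\widetilde K_y\le v(\widetilde K)S(K)$ and $\varepsilon I\le S(K)$, one may take $\lambda=1+v(\widetilde K)$ in (11). Then $1+\tau\lambda=1+\tau+w\le b$, and so
$$\frac{V(K^+)}{V(K)}\ge1-\gamma+\frac{\gamma u}{b}=(1-2\gamma)+2\gamma\,\frac{b+u}{2b}\ge(1-2\gamma)+2\gamma\,\frac{1+G}{2b}.$$
By concavity of the logarithm,
$$\ln\frac{V(K^+)}{V(K)}\ge2\gamma(g-\ln b)\ge2\gamma\big(g-\tau-\ln(1+w)\big).$$
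Add (12) multiplied by $2\gamma$. The terms $\ln(1+w)$ cancel, which leaves
$$\Pi(K^+)-\Pi(K)\ge2\gamma(g-\tau D). \tag{17}$$

Since $\gamma\le1/6$, one has $\tau D\le\frac65\gamma D=\beta/5$. An update occurs only when $G>1+\beta$, and then
$$g>\ln(1+\beta/2)\ge\beta\ln(3/2)>2\beta/5.$$
Thus $\tau D\le g/2$, and every update satisfies
$$h(K)-h(K^+)\ge\gamma g\ge\frac{\beta^2}{15D}. \tag{18}$$

*The first stage.* Here $\beta=1$ and $2\gamma=1/(3D)$. For all $B\in\mathcal K$, Lemma 2 gives $V(B)\le\overline J^\varepsilon(F')\le4n^2V(K^0)$. Together with the first property in that lemma, this yields
$$h(K^0)\le h_0:=\Big(2+\frac{n}{3D}\Big)\ln2n,\qquad h_0>1.$$

Before each update $G>2$. Apply (16) with $t=1/(2G)$, and use $\ln u(B)\le\ln G+u(B)/G-1$. Since $u(B)+\gamma v(B)\le G$, the result is
$$h(K)\le\ln G+\tfrac13\ln2G\le\tfrac53\ln G\le\tfrac{10}{3}g.$$
The last step uses $\sqrt G\le(1+G)/2$.

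By (18), each update therefore decreases $h$ by at least $h/(20D)$, and also by at least $1/(15D)$. After $\lceil20D\ln h_0\rceil$ updates one has $h\le1$, and at most $15D$ more can follow. Including the final execution of step 3, the stage uses at most
$$20D\ln h_0+17D\le20D\ln(2\ln2n)+\tfrac{10}{3}n+17D \tag{19}$$
linear problems.

*The later stages.* Let $\beta<1$. The preceding stage had tolerance $2\beta$, and its value of $\tau$ was at least $2\gamma$, where $\gamma$ refers to the present stage. It therefore ended at a matrix $K$ for which
$$u(B)+2\gamma v(B)\le1+2\beta\qquad\text{for all }B\in\mathcal K.$$
By (16) with $t=1$ and the inequality $\ln u\le u-1$, the present stage starts with $h\le2\beta$. By (18), it contains at most $30D/\beta$ updates, and hence at most $31D/\beta$ linear problems.

These stages have $\beta=2^{-1},\dots,2^{-k}$, where $k\ge0$ and $2^k<2/\eta$. In total they use at most
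$$31D(2^{k+1}-2)\le124D/\eta-62D$$
linear problems. Adding (19) and the $2n$ initial problems proves (6). Steps 1 and 2 compute $n+1\le2n$ linear-optimal estimators, and each later linear problem requires at most one more.

*The output.* At termination $\beta\le\eta$. Since $v\ge0$,
$$\overline J^\varepsilon(F)/V(K)=\max_{\mathcal K}u\le G\le1+\eta.$$
With (2), this proves (7). For $\varepsilon>0$, inequality (10) gives
$$\varepsilon\|F-\hat F^\varepsilon\|_2^2\le\hat J^\varepsilon-V(K)\le\eta\hat J^\varepsilon.\qquad\square$$

### A.5 Proof of Theorem 3

The construction combines $n$ copies of the simplex example familiar from sparsity bounds for the Frank–Wolfe method (see Jaggi, 2013). Random signs conceal the vertices that a method has not received.

*The model.* Put $k=\lceil2N/n\rceil$, $M=nk$, and $b=\lceil4\ln6N\rceil$. Then $k\ge2$, $2N\le M\le3N$, and
$$kb\le15(N/n)\ln6N\le m.$$
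Select $k$ disjoint blocks of $b$ coordinates in $\mathbb R^m$. For $i\le k$ and $j\le n$, let $x_{ij}$ have entries $\pm b^{-1/2}$ in block $i$ and zeros elsewhere.

Put $a=\varepsilon$ if $\varepsilon>0$, and $a=1$ otherwise. Let $e_j$ be the coordinate vectors of $\mathbb R^n$. Take $\rho_1=\mathrm{col}[x,y]$ to be nonrandom, with possible values $\pm\theta_{ij}$, where
$$\theta_{ij}=\mathrm{col}[x_{ij},\sqrt{na}\,e_j].$$
Thus $\mathcal K=\mathrm{co}\{\theta_{ij}\theta_{ij}^\top\}$. Each linear problem is answered by the first maximizing matrix $\theta_{ij}\theta_{ij}^\top$ in a fixed order.

The matrices $X_{ij}=x_{ij}e_j^\top$ have unit norm and disjoint supports. The average $\bar K$ of the matrices $\theta_{ij}\theta_{ij}^\top$ has $\bar K_y=aI$, so (4) holds. The normal equations give
$$F_*:=F^\varepsilon(\bar K)=c\sum_{i,j}X_{ij},\qquad c=\frac{\sqrt{na}}{M(a+\varepsilon)}.$$
The value $J(F_*,\theta_{ij}\theta_{ij}^\top)=1-2c\sqrt{na}+c^2nak$ does not depend on $(i,j)$. Hence $(F_*,\bar K)$ is a saddle point of $J^\varepsilon$, and
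$$\hat J^\varepsilon=1-\frac{a}{k(a+\varepsilon)}\in[1/2,1].$$
By (10), every $F$ satisfies
$$\overline J^\varepsilon(F)-\hat J^\varepsilon\ge(a+\varepsilon)\|F-F_*\|_2^2. \tag{20}$$

*The vertices not received.* Choose all signs independently and uniformly, and fix the internal randomness of the method. Its output is then a function of the $N$ answers. Define this function as $O$ on sequences of answers that cannot occur.

Fix one of the $M^N$ sequences $\omega$ of $N$ index pairs. Let $F_\omega$ be the output when the answers are the matrices indexed by $\omega$. Since $M\ge2N$, one can fix a set $U_\omega$ of $N$ pairs absent from $\omega$. Put
$$Z_\omega=\sum_{(i,j)\in U_\omega}X_{ij},\qquad\|Z_\omega\|_2^2=N.$$
Let $F'_\omega$ agree with $F_\omega$ on the support of $Z_\omega$ and vanish elsewhere. This support is nonrandom, so $F'_\omega$ and $Z_\omega$ are independent.

For independent uniform signs $s_i$, fixed numbers $f_i$, and $t>0$, Hoeffding's (1963) inequality states that
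$$\mathsf P\Big\{\sum f_is_i>t\big(\textstyle\sum f_i^2\big)^{1/2}\Big\}\le e^{-t^2/2}.$$
Conditioning on $F'_\omega$ gives
$$\mathsf P\big\{\langle F'_\omega,Z_\omega\rangle>\sqrt{N/2}\,\|F'_\omega\|_2\big\}\le e^{-bN/4}\le(6N)^{-N}.$$
Since $M\le3N$, with probability at least $1-2^{-N}$ none of these $M^N$ events occurs. In that case, for every $\omega$,
$$\|F_\omega-F_*\|_2^2\ge\|F'_\omega-cZ_\omega\|_2^2\ge\|F'_\omega\|_2^2-2c\sqrt{N/2}\,\|F'_\omega\|_2+c^2N\ge\frac{c^2N}{2}.$$

The actual output $F$ is one of the $F_\omega$. Therefore
$$(a+\varepsilon)\|F-F_*\|_2^2\ge\frac{naN}{2M^2(a+\varepsilon)}\ge\frac{n}{36N}. \tag{21}$$
By averaging, there is a fixed choice of signs for which (21) holds with probability at least $1-2^{-N}$ over the randomness of the method.

The first assertion follows from (20), (21), and $\hat J^\varepsilon\le1$. For $\varepsilon>0$ one has $F_*=\hat F^\varepsilon$ and $a+\varepsilon=2\varepsilon$, which gives the second. $\square$

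### A.6 Proof of Corollary 2

Run Algorithm 1 with accuracy $1$. Denote its output by $(K,F)$ and put $V=V(K)$. If $V=0$, then $F$ is optimal.

Otherwise $G\le2$ and $\tau\ge1/(6D)$ at termination. Hence every $B\in\mathcal K$ satisfies $u(B)\le2$ and $v(B)\le12D$, and so $S(B)\le13D\,S(K)$. Consider the convex compact set
$$Q=\{F'\in\mathcal F_0:\ \|F'-F\|_{S(K)}^2\le V\}.$$
By (10), $\overline J^\varepsilon>2V\ge\overline J^\varepsilon(F)$ on $\mathcal F_0\setminus Q$. Thus $\min_Q\overline J^\varepsilon=\hat J^\varepsilon$. On $Q$, inequality (9) gives
$$0\le\overline J^\varepsilon\le\big(\sqrt2+\sqrt{13D}\big)^2V\le26D\hat J^\varepsilon.$$

For a continuous convex function with oscillation $\Omega$ on a $k$-dimensional convex body, the center-of-gravity method attains error at most $\Omega(1-1/e)^{t/k}$ after $t$ evaluations of the function and a subgradient (Bubeck, 2015, Theorem 2.1). Apply it in the affine hull of $Q$, where $k\le mn$; the case $k=0$ is trivial. One linear problem supplies both the value and a subgradient of $\overline J^\varepsilon$. Since $(1-1/e)^3<1/e$, it suffices to take $t=\lceil3mn\ln(26D/\eta)\rceil$. $\square$
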